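# Aperiodicity and Undecidability of Optimal Designs for the Two-dimensional Interference Model with Correlated Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universally optimal designs for direct effects under the four-neighbor interference model are known explicitly when the covariance is of type H. This paper shows that no comparable description can cover stationary autonormal errors of finite range. For every number $t\ge2$ of treatments, we embed an arbitrary nearest-neighbor optimization problem into the design problem. Three consequences follow. There is an error process for which asymptotically optimal designs cannot be locally periodic. It is undecidable whether the limiting optimal information equals a given rational number. For one fixed process, wrapped on a torus, deciding whether the optimal information reaches a given level is NEXP-complete, with the block size as input. For all sufficiently large $t$, the first two statements hold with equal positive autonormal weights. By contrast, blocks with a fixed number of rows always have asymptotically optimal designs made of periodic pieces.

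## 1 Introduction

In a field trial a treatment may act on adjacent plots, and errors on nearby plots are usually correlated. Both effects are well understood when a block is a line of plots. Kiefer and Wynn (1984) built optimal designs for autoregressive errors from periodic sequences. The method of Kushner (1997) yields optimal designs for interference models; see Kunert and Martin (2000), Zheng (2015) and Kong, Zhang and Zheng (2022). For rectangular blocks, Kiefer and Wynn (1981), Martin (1986) and Uddin and Morgan (1997) treated particular correlation structures without side effects.

Hedayat, Xu and Zheng (2017), hereafter HXZ, gave optimality conditions for rectangular blocks with side effects and any covariance. Their conditions involve the optimal information $y^*$ and a set $\mathcal Q$ of supporting arrays. They found both in closed form for covariances of type H. For other covariances their method searches an exponentially large set of arrays. One would like a closed form, or at least an efficient algorithm, for spatially correlated errors.

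We show that no closed form exists for the class of stationary autonormal processes of finite range (Besag, 1974), and that an efficient algorithm would imply EXP = NEXP. The reason is that the design problem contains every nearest-neighbor optimization problem on the square lattice. This is so even with two treatments and arbitrarily weak correlations. In particular, optimality can force a design to be aperiodic, which cannot happen in one dimension. For every sufficiently large $t$, we also prove that it is undecidable whether $t$ treatments can be laid out with no like pair at a given finite set of lags. Avoiding like neighbors is a common requirement for neighbor designs (Azaïs, Bailey and Monod, 1993; Bailey and Druilhet, 2004).

The underlying hardness comes from tiling theory (Berger, 1966; Gurevich and Koryakov, 1972; Gottesman and Irani, 2013). Tilings have been transferred to lattice energies by Radin (1985) and to stationary distributions by Wang and Navascués (2018). Burr (1984) proved undecidability for colorings of doubly periodic graphs. Universal spin models were studied by De las Cuevas and Cubitt (2016) and Kohler and Cubitt (2019). These constructions can use many distinguishable states, or interactions that vary between sites. A design problem allows neither. Its $t$ treatments are exchangeable, its plots are equivalent under translation, and its information depends only on whether pairs of plots receive the same treatment. The new part of this paper is an encoding that works under these restrictions.

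Section 2 sets up the problem. Section 3 gives the positive results on large blocks. Section 4 contains the embedding theorem and its consequences, and Section 5 treats positive correlations. Examples are in Section 6, and the longer proofs are in the appendix.

## 2 Notations and formulations

There are $t\ge2$ treatments and $n$ blocks. Each block has $a$ rows and $b$ columns, with $a\le b$, $b\ge3$ and $p=ab$. The response on plot $v=(i,j)$ of block $k$ is

$$y_{vk}=\mu+\beta_k+\tau_{d(v,k)}+\sum_{u\sim v}\gamma_{d(u,k)}+\varepsilon_{vk}.\tag{1}$$

Here $d(v,k)$ is the treatment on that plot, and $u\sim v$ runs over the horizontally and vertically adjacent plots of the block. There are no guard plots. The parameters of interest are the contrasts of $\tau$.

Errors in different blocks are uncorrelated. Within a block they follow an autonormal process. Its *weights* are a finitely supported function $\rho:\mathbb Z^2\setminus\{0\}\to\mathbb Q$ with $\rho(-z)=\rho(z)$ and $\sum_z|\rho(z)|<1$. As in Martin (1986), we wrap the process on the torus $\mathbb Z_a\times\mathbb Z_b$. The inverse covariance matrix is then

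$$\Lambda_{uv}=[u=v]-\sum_{z\equiv v-u}\rho(z),$$

where $[\,\cdot\,]$ denotes an indicator. It is positive definite, with row sums $\lambda=1-\sum_z\rho(z)$.

An *array* $s$ assigns a treatment to each plot. When lags leave the block, we extend $s$ periodically. Let $T_s$ be its $p\times t$ incidence matrix and let $M$ be the adjacency matrix of $\sim$. With $J_k$ the $k\times k$ matrix of ones, put $B_k=I_k-J_k/k$, $\tilde B=\Lambda-\lambda J_p/p$ and

$$q_s(x)=\operatorname{tr}\{B_tT_s'(I+xM)\tilde B(I+xM)T_sB_t\}.$$

A *measure* $\xi$ is a probability distribution on arrays. Write $q_\xi$ for the $\xi$-average of $q_s$, and $C_\xi$ for the information matrix per block. A measure is *symmetric* if it is invariant under relabeling of treatments. Universal optimality is meant in the sense of Kiefer (1975).

We use the following facts from Sections 3 and 4 of HXZ, which build on Kushner (1997).

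* For all $\xi$ and $x$, $\operatorname{tr}C_\xi\le q_\xi(x)$. For symmetric $\xi$, $C_\xi=\{\min_xq_\xi(x)\}B_t/(t-1)$.
* Each $q_s$ is strictly convex. The value $y^*=y^*(a,b)=\min_x\max_sq_s(x)$ is attained at a unique $x^*$.
* A measure is universally optimal if and only if $C_\xi=y^*B_t/(t-1)$. Such measures exist, and all are supported on $\mathcal Q=\{s:q_s(x^*)=y^*\}$.

Let $f_k$ be the replication of treatment $k$ in $s$. Direct calculation gives

$$q_s(0)=\Big(1-\frac\lambda t\Big)p-H_\rho(s)-\frac\lambda p\sum_k\Big(f_k-\frac pt\Big)^2,\qquad H_\rho(s)=\sum_v\sum_z\rho(z)[s(v)=s(v+z)].\tag{2}$$

For suitable weights, the design problem is exactly the minimization of $H_\rho$.

**Lemma 1.** *Let $L=d_1\mathbb Z\times d_2\mathbb Z$, where $d_1,d_2$ are multiples of $2t$. Suppose that $\rho$ vanishes off $L$, that $d_1\mid a$ and that $d_2\mid b$. Then*

$$x^*=0,\qquad y^*=(1-\lambda/t)p-\min_sH_\rho(s),$$

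*and $\mathcal Q$ is the set of equireplicate minimizers of $H_\rho$. There is a universally optimal exact design with $t\cdot t!$ blocks.*

*Proof.* By (2), the stated value is an upper bound for $\max_sq_s(0)$, and hence for $y^*$.

The function $H_\rho$ is a sum over the cosets of $L$. Label the treatments by $\mathbb Z_t$, and let $s^\circ$ minimize the term of one coset. For $k\in\mathbb Z_t$, $u\in L$, $0\le i<d_1$ and $0\le j<d_2$, put

$$s^{(k)}(u+(i,j))=s^\circ(u)+\lfloor i/2\rfloor+k\,[i+j\text{ is odd}].$$

Each $s^{(k)}$ is an equireplicate minimizer of $H_\rho$.

For an equireplicate array, the coefficient of $x$ in $q_s$ is

$$2\sum_{u,v}(\Lambda M)_{uv}\{[s(u)=s(v)]-1/t\}.$$

The entry $(\Lambda M)_{uv}$ vanishes unless the coordinate sums of $u$ and $v$ have opposite parity. Such plots agree in $s^{(k)}$ for exactly one $k$. So the coefficient averages to zero over $k$.

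Let $\xi$ be uniform on all relabelings of the $s^{(k)}$. Then $q_\xi$ is minimized at $0$, where it equals the upper bound. All the assertions follow. ∎

## 3 The limiting information

We first record what can be computed for large blocks. The argument by cycles in part (i) is standard for one-dimensional problems.

**Proposition 1.** *Fix $t$ and $\rho$.*

*(i) For fixed $a$, we have $y^*=y_ab+O(1)$ as $b\to\infty$. The number $y_a$ is rational or a quadratic irrational, and it can be computed exactly. Up to $O(1)$, the optimum is attained by a symmetric measure generated by two arrays. Each of these consists of $t$ relabeled copies of a periodic strip whose period does not depend on $b$.*

*(ii) There is a number $y_\infty$ such that $y^*=y_\infty p+O(a+b)$.*

*Proof.* We have $\tilde B\ge(1-\sum|\rho|)B_p$. Averaging over all arrays therefore gives $\max_sq_s(x)\ge\kappa(1+x^2)p$ for large $p$ and some $\kappa>0$. Since $q_s(0)\le2p$, it suffices to consider bounded $x$.

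Define $\hat q_s$ as $q_s$ with $\Lambda$ in place of $\tilde B$. Then

$$\hat q_s(x)-q_s(x)=\lambda p^{-1}\|1_p'(I+xM)T_sB_t\|^2\ge0.$$

Suppose that $s$ consists of $t$ copies of one array, placed side by side with cyclically shifted labels, and of fewer than $t$ further columns. Then this difference is $O(a+b)$, and it is $O(1)$ for fixed $a$.

The function $\hat q_s(x)$ is a sum of terms of bounded range, translation invariant away from the sides. Cutting or pasting arrays changes it by at most a constant times the length of the seams. Cutting a very large block into $a\times b$ blocks therefore gives $\max_s\hat q_s(x)=r(x)p+O(a+b)$ for some function $r$. By the previous paragraph the same holds for $q_s$. This proves (ii) with $y_\infty=\min r$.

For (i), regard the columns as letters. Up to $O(1)$, $\hat q_s(x)$ is the weight of a walk in a finite de Bruijn graph. A walk splits into simple cycles and a bounded remainder. Hence $y_a=\min_x\max_k\bar q_k(x)$, where the $\bar q_k$ are the mean weights of the finitely many simple cycles. These are convex polynomials of degree at most two with rational coefficients.

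At a minimizer, some mixture of two maximal $\bar q_k$ has derivative zero. Form the two corresponding arrays from $t$ shifted copies each. Their mixture has value $y_ab+O(1)$ and derivative $O(1)$ at this point. Its leading coefficient is bounded away from zero, since a corner plot has one neighbor fewer than the next plot in its row. Its minimum is thus $y_ab+O(1)$. ∎

If $\Lambda$ is truncated at the sides of the block instead of being wrapped, $y^*$ changes by $O(a+b)$. So $y_\infty$ does not depend on the torus convention.

## 4 The form of $\mathcal Q$ when the errors are autonormal

A *cost* on a finite alphabet $\mathcal A$ is a pair of functions $h_{(1,0)},h_{(0,1)}:\mathcal A^2\to\{0,1,2,\dots\}$. Its minimum on the $N\times N$ torus is

$$E(N)=\min_{\omega:\mathbb Z_N^2\to\mathcal A}\ \sum_v\sum_{z\in\{(1,0),(0,1)\}}h_z(\omega(v),\omega(v+z)).$$

The appendix defines the *codes* of a configuration $\omega$. In a code, two treatments alternate in long runs along each row, and the positions at which the runs end record $\omega$.

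**Theorem 1.** *Given $t\ge2$ and a cost, one can compute weights $\rho$, a lattice $L$, an integer $k$ and rationals $c$ and $\epsilon>0$ with the following property. For every multiple $N$ of $4$ and $a=b=kN$,*

$$x^*=0,\qquad y^*=cp-\epsilon E(N).$$

*Moreover, $\mathcal Q$ consists of the equireplicate arrays whose restriction to each coset of $L$ is a code of a configuration of cost $E(N)$. The sum $\sum|\rho|$ can be made as small as desired.*

To state the consequences, we measure local periodicity. For $z\ne0$ and an integer $r$, let $\Pi_{z,r}(s)$ be the number of plots $v$ such that $s(u+z)=s(u)$ for all $u\in v+[-r,r]^2$. Let $\Pi_{z,r}(\xi)$ be its average under $\xi$.

**Theorem 2.** *Fix any $t\ge2$.*

*(i) There are weights $\rho$ such that, for every $z\ne0$, some $r$ and $\eta>0$ satisfy*

$$\operatorname{tr}C_\xi\le y_\infty p-\eta\,\Pi_{z,r}(\xi)\qquad\text{for all }a,\ b\text{ and }\xi.$$

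*(ii) No algorithm decides, given $\rho$ and a rational $c$, whether $y_\infty=c$. No algorithm decides whether $y^*(a,a)=ca^2$ for some $a$. Both statements hold even when $y^*\le cp$ is known for all block sizes.*

*(iii) There are fixed weights $\rho$ for which it is NEXP-complete to decide, given $a$ and a rational $y$ in binary, whether $y^*(a,a)\ge y$.*

Part (i) says that every fixed period is eventually absent from almost all of an asymptotically optimal design. In particular, the construction of Proposition 1(i) has no two-dimensional analog.

Part (iii) concerns a single error process. For type H, the formulas of HXZ compare $y^*$ with a rational in time polynomial in the length of the input. For this process no such formula exists, because P ≠ NEXP. Unless EXP = NEXP, one cannot even find a member of $\mathcal Q$ in time polynomial in $p$.

We use the following results. A *tile set* is a finite set with lists of permitted horizontal and vertical pairs.

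* It is undecidable whether a tile set tiles the plane. Some tile sets tile it, but never periodically (Berger, 1966).
* It is undecidable whether a tile set has a doubly periodic tiling (Gurevich and Koryakov, 1972). A tile set that has a tiling with one nonzero period also has a doubly periodic one, by the pigeonhole principle.
* For one fixed tile set with a distinguished tile, the following problem is NEXP-complete. Given $\nu$ in binary, decide whether a $\nu\times\nu$ square can be tiled with the distinguished tile in its four corners (Gottesman and Irani, 2013).

**Lemma 2.** *Suppose that from any tile set one can compute $\rho$ and $c$ for which the following hold, with some $\epsilon'>0$ and some translation invariant rule of finite range that declares plots* bad.

*(P1) For all block sizes and arrays, $q_s(0)\le cp-\epsilon'\,\#\{\text{bad plots}\}$.*

*(P2) If the tile set tiles the plane, then $y_\infty=c$. If it does so periodically, then $y^*(a,a)=ca^2$ for some $a$.*

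*(P3) If an array on $\mathbb Z^2$ has no bad plot, the tile set tiles the plane. If such an array has a nonzero period, the tile set tiles periodically.*

*Then parts (i) and (ii) of Theorem 2 hold with weights of this form.*

*Proof.* If there is no tiling, (P3) and compactness show that every sufficiently large square contains a bad plot. Then $y_\infty<c$ by (P1). So $y_\infty=c$ exactly when there is a tiling.

If $y^*=cp$ for some block size, then some array has no bad plot, and its periodic extension gives a periodic tiling. With (P2), this proves (ii).

For (i), take a tile set that tiles the plane but never periodically, so that $y_\infty=c$. Fix $z\ne0$. By (P3) and compactness there is an $r$ such that each square counted by $\Pi_{z,r}$ contains a bad plot. Now (P1) and $\operatorname{tr}C_\xi\le q_\xi(0)$ give the inequality with $\eta=\epsilon'/(2r+1)^2$. ∎

*Proof of Theorem 2.* Give cost $1$ to forbidden pairs of tiles and cost $0$ to permitted pairs. We verify (P1)–(P3) for the weights of Theorem 1 at the end of Section 7.2. This gives (i) and (ii).

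For (iii), we use seams forced by divisibility, a device also found in Gottesman and Irani (2013). Take the directed cycle $0\to1\to\dots\to7\to0$ and add the detour $7\to8\to9\to10\to11\to0$. A symbol consists of a column mark and a row mark from this graph, together with a tile of the Gottesman–Irani set.

A horizontal pair costs $2$ if its column marks do not follow an arc, and $1$ if they follow the arc $7\to8$. Vertical pairs are charged in the same way for their row marks. A further unit is charged for each violation of these rules:

* Column marks are constant down columns, and row marks are constant along rows.
* Tiles are constant on each $8\times8$ square with marks $0,\dots,7$.
* Tiles of two such squares that meet across an arc $7\to0$ form a permitted pair.
* A site of such a square that touches both a horizontal and a vertical detour carries the distinguished tile.

The last rule becomes a rule on pairs if we add to each symbol a bit, forced to be $1$ when a horizontal neighbor has column mark at least $8$.

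Let $N=8\nu+4$. Since $8\nmid N$, the marks in every row and every column cost at least $1$. So $E(N)\ge2N$. Equality holds exactly when there is one detour in each direction and no rule is violated. This is possible exactly when the $\nu\times\nu$ square has the required tiling. Theorem 1 gives NEXP-hardness.

For membership in NEXP, note that $y^*\ge y$ if and only if the intervals $\{x:q_s(x)<y\}$ have empty intersection. In that case two of them already do. So one may guess two arrays and check them. ∎

## 5 Positive correlations and like neighbors

The weights in Theorem 1 have both signs. We now take $\rho$ to be a positive constant on a finite symmetric set $\mathcal N\subset\mathbb Z^2\setminus\{0\}$, and zero elsewhere. All correlations are then nonnegative, and (2) gives

$$y^*\le(1-\lambda/t)p.\tag{3}$$

Call an array *$\mathcal N$-proper* if $s(v)\ne s(v+z)$ for all $v$ and all $z\in\mathcal N$. Equality in (3) requires such an array. On $\mathbb Z^2$, these arrays are the proper $t$-colorings of the Cayley graph with connection set $\mathcal N$.

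**Theorem 3.** *There is an absolute constant $t_0$ such that the following hold for each fixed $t\ge t_0$.*

*(i) No algorithm decides, given $\mathcal N$, whether $\mathbb Z^2$ has an $\mathcal N$-proper array with $t$ treatments.*

*(ii) For some $\mathcal N$ such arrays exist, but none has a nonzero period.*

*(iii) Parts (i) and (ii) of Theorem 2 hold for weights that are constant and positive on their support, with $c=1-\lambda/t$.*

Thus one cannot decide whether the elementary bound (3) is asymptotically sharp. Part (i) also shows that the chromatic number of a finite-degree Cayley graph on $\mathbb Z^2$ is not computable from its connection set.

## 6 Examples

**Example 1.** Let $\mathcal A=\mathbb Z_7$. Charge $1$ for a horizontal pair unless the symbol increases by one, and charge nothing for vertical pairs. Then $E(N)=0$ if $7\mid N$, and $E(N)=N$ otherwise. For the weights of Theorem 1, with $4\mid N$ and $a=b=kN$, the optimal information is $cp$ in the first case and $cp-\epsilon N$ in the second.

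**Example 2.** Take $t=2$ and the aperiodic set of eleven tiles of Jeandel and Rao (2021). For the resulting process, $y^*=cp-O(a+b)$, but $y^*<cp$ for every block size. Repeating any fixed array, or any fixed mixture of arrays, gives a limiting efficiency strictly below one.

**Example 3.** Among the pairs $(\rho,c)$ in Theorem 2(ii), consider those for which $y^*(a,a)=ca^2$ for some $a$. The least such $a$ is not bounded by any computable function of $(\rho,c)$. Otherwise a finite search would decide the second problem in Theorem 2(ii). Hence no computable range of block sizes suffices to tell whether the bound is ever attained.

These results have limits. The processes have very long, though finite, range, and our $t_0$ is enormous. Each process splits into independent interlaced copies, which is how Lemma 1 neutralizes the side effects. We make no claim about a particular short-range process, such as the first-order autonormal one. We also do not know whether Theorem 3 holds for small $t\ge3$.

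## 7 Appendix

Lemma 3 recovers labels from their differences and is used in both proofs. Lemmas 4 and 5 prove Theorem 1, and Lemmas 6 and 7 prove Theorem 3.

### 7.1 Recovering labels from differences

We use the familiar device of Sidon-type sets. Given a finite set $\mathcal L$ of labels, assign to them distinct values $\alpha(l)$ of the form $10\cdot4^j$. Let $K>3\max\alpha$ be a multiple of $10$. Two sums of three values agree modulo $K$ only if they have the same terms. In particular, a nonzero difference $\alpha(l')-\alpha(l)$ determines $(l,l')$, even modulo $K$.

**Lemma 3.** *Let $U$ have at least three elements. Let $\delta$, with values in $\mathbb Z$ or $\mathbb Z_K$, satisfy $\delta(u,u')+\delta(u',u'')=\delta(u,u'')$. Suppose that for $u\ne u'$, $\delta(u,u')$ is a nonzero difference of two values of $\alpha$. Then there are a unique sign $\theta$ and a unique labeling $l:U\to\mathcal L$ with*

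$$\delta(u,u')=\theta\{\alpha(l(u'))-\alpha(l(u))\}.$$

*Proof.* Fix $u_0$. For distinct $u,u'\ne u_0$, write

$$\delta(u_0,u)=\alpha_1-\alpha_2,\qquad \delta(u_0,u')=\alpha_3-\alpha_4,\qquad \delta(u',u)=\alpha_5-\alpha_6.$$

Then $\alpha_1+\alpha_4+\alpha_6=\alpha_2+\alpha_3+\alpha_5$. If $\alpha_1\ne\alpha_3$ and $\alpha_2\ne\alpha_4$, then $\alpha_1$ and $\alpha_4$ must both be matched with the single term $\alpha_5$. This is impossible.

So the pairs representing the $\delta(u_0,u)$ are distinct, and any two agree in one coordinate. It follows that all agree in the same coordinate. A common subtracted term gives $\theta=1$, and a common added term gives $\theta=-1$. The common term is $\alpha(l(u_0))$, and the other labels are then determined. ∎

By uniqueness, the signs and labels on two such sets agree whenever the sets share three elements.

### 7.2 Proof of Theorem 1

Take $\mathcal L=\mathcal A\times\mathbb Z_4^2$, and call the second component $\pi(l)$ the *position* of $l$. Put $m=30K$. For $z=(z_1,z_2)\in\{-2,\dots,2\}^2\setminus\{0\}$, let

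$$D_z=\{\alpha(l')-\alpha(l):\ \pi(l')-\pi(l)\equiv z\}\subset(-K,K)\setminus\{0\}.$$

We work first on $\mathbb Z^2$ and dilate at the end.

Write $s_j=s(v+(0,j))$. A plot $v$ is a *wall* of *type* $(s_0,s_1)$ if $s_0\ne s_1$. Given $\omega$, place walls at

$$\big(i,\ mj+\alpha(\omega(i,j),(i,j)\bmod4)\big),$$

with type $(1,2)$ for even $j$ and type $(2,1)$ for odd $j$. The resulting array is a *code* of $\omega$. So are its images under translations, the half-turn and relabeling of treatments.

An *agreement function* of $v$ is a constant plus a finite rational combination of indicators $[s(v+z)=s(v+z')]$. Let $w(v)=\mathbf e_{s_1}-\mathbf e_{s_0}$, where the $\mathbf e_k$ are the unit vectors of $\mathbb R^t$. Then

$$P_{z,d}(v)=\tfrac12(-1)^{z_2}\big\langle w(v),\,w(v+(z_1,mz_2+d))\big\rangle$$

is an agreement function. It vanishes unless both plots are walls, and it is at most $1$. It equals $1$ exactly when the types are equal, for even $z_2$, or reversed, for odd $z_2$. Define the agreement functions

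$$\begin{aligned}
F_1(v)&=\sum_{j=0}^{29K-1}[s_j\ne s_{j+1}]-[s_0\ne s_{29K}],\\
F_{2,z}(v)&=[s_0\ne s_1]-\sum_{d\in D_z}P_{z,d}(v),\\
F_3(v)&=[s_0=s_{20K}]+[s_{20K}=s_{40K}]+[s_0=s_{40K}]-1,\\
G(v)&=\sum_{z\in\{(1,0),(0,1)\}}\ \sum_{d\in D_z}h_z(d)P_{z,d}(v).
\end{aligned}$$

Here $h_z(d)$ is the cost of the symbols of the unique pair $(l,l')$ with $d=\alpha(l')-\alpha(l)$.

A *defect* is a plot at which $F_1$, some $F_{2,z}$ or $F_3$ is nonzero. We measure distance by $\max(|i|,|j|/m)$, and *near* means within distance $20$. Below, $C$ denotes computable constants that depend only on the cost.

**Lemma 4.**

*(i) We always have $F_1\ge0$. If $F_1$ vanishes near $v$, then every $F_{2,z}(v)\ge0$. If $F_1$ and all $F_{2,z}$ vanish near $v$, then $F_3(v)\ge0$.*

*(ii) A code has no defects.*

*(iii) Suppose that there is no defect near $v$. Then the walls within distance $8$ of $v$ lie at*

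$$\big(i,\ mj+\phi+\theta\alpha(l(i,j))\big),$$

*for a unique* phase *$(\phi,\theta)$ with $0\le\phi<m$ and $\theta=\pm1$, and unique labels. Their types alternate with $j$, and $\pi(l(u+z))-\pi(l(u))\equiv\theta z$. At the wall with index $u$, $G$ is the cost of the two symbol pairs $(u,u+z)$, each read backwards if $\theta=-1$.*

*Proof.* Clearly $F_1(v)\ge0$, with equality exactly when the $29K$ plots starting at $v$ contain at most one wall. So where $F_1$ vanishes, the walls of a row are at least $29K$ apart.

At most one term of the sum in $F_{2,z}$ is then nonzero, and $F_{2,z}\ge0$. For a wall $v$, equality means that it has a *$z$-partner*: a wall of the required type at $v+(z_1,mz_2+d)$ for some $d\in D_z$.

Suppose that $F_1$ and all $F_{2,z}$ vanish near $v$. If $s_0,\dots,s_{40K}$ are all equal, then $F_3(v)=2$. Otherwise, taking $(0,\pm1)$-partners shows that two treatments alternate there, in runs of length between $29K$ and $31K$. The three plots in $F_3$ do not fit in one run, and no run fits between two consecutive ones. So exactly one pair agrees, and $F_3(v)=0$. This proves (i), and the same descriptions give (ii).

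For (iii), $F_3(v)=0$ provides a wall $v_0$ in the row of $v$, within $40K$ columns. Taking partners repeatedly gives, for $\|u\|_\infty\le10$, a wall $v_u$ within $10K$ columns of $v_0+(u_1,mu_2)$.

Walls in a row are at least $29K$ apart. Hence the $z$-partner of $v_u$ is $v_{u+z}$ whenever both are defined, and there are no other walls within distance $8$ of $v$.

Write the column of $v_u$ as $mu_2+X(u)$. Then $X(u+z)-X(u)\in D_z$. Apply Lemma 3 to the differences of $X$ on each $3\times3$ square of indices. Overlapping squares give one sign and one labeling, so $X-\theta\alpha(l)$ is constant. Shifting the column index brings this constant into $[0,m)$. The remaining claims hold because each element of $D_z$ determines its pair of labels. ∎

In particular, an array without defects has a single phase and is a code.

**Lemma 5.** *Let $4\mid N$, and let $s$ be an array on $\mathbb Z_N\times\mathbb Z_{mN}$ with $\Delta$ defects. Then $\sum_vG(v)\ge E(N)-C\Delta$.*

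*Proof.* Call $(i,j)\in\mathbb Z_N^2$ *clean* if there is no defect near $(i,mj)$. The number $\Delta'$ of indices that are not clean is at most $C\Delta$.

By Lemma 4, a clean index has a phase, a wall and a symbol. Adjacent clean indices have the same phase, and distinct clean indices have distinct walls. Let $\Omega_\pm$ be the set of clean indices with $\theta=\pm1$. Let $E_\pm$ be the total cost of the adjacent pairs inside $\Omega_\pm$, read backwards in $\Omega_-$. Since $G$ is bounded, and nonnegative away from defects,

$$\sum_vG(v)\ge E_++E_--C\Delta.$$

Take a configuration of cost $E(N)$ and overwrite it on $\Omega_+$ with the symbols of $s$. This cannot lower its cost. At most $4\Delta'$ pairs have exactly one end in $\Omega_+$. So the original cost of the pairs starting in $\Omega_+$ is at most $E_++4\Delta'\max h$.

The same holds for every translate of the optimal configuration. Averaging over translates gives

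$$|\Omega_+|\,E(N)/N^2\le E_++4\Delta'\max h.$$

After a half-turn, the same argument applies to $\Omega_-$. Finally, $\Delta'E(N)/N^2\le2\Delta'\max h$. Adding the three inequalities proves the lemma. ∎

*Proof of Theorem 1.* Put

$$F=W_1F_1+W_2\sum_zF_{2,z}+W_3F_3+G.$$

Let $\Delta_1,\Delta_2,\Delta_3$ count the plots of a torus at which $F_1$, some $F_{2,z}$, and $F_3$ are nonzero, respectively. These functions are bounded, and their positive values are at least $1/2$. By Lemma 4(i),

$$\sum_v(F-G)\ge W_1\Delta_1+W_2(\Delta_2/2-C\Delta_1)+W_3(\Delta_3-C\Delta_1-C\Delta_2).$$

Given $W$, choose $W_3$, then $W_2$, then $W_1$ so large that

$$\sum_vF\ge W\Delta+\sum_vG.\tag{4}$$

Take $W$ larger than the constant in Lemma 5. On $\mathbb Z_N\times\mathbb Z_{mN}$, the minimum of $\sum F$ is then $E(N)$. It is attained exactly by the codes of optimal configurations.

Since $F$ is an agreement function, on every torus

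$$\sum_vF=\kappa\cdot\#\{\text{plots}\}+H_{\rho_0}(s).$$

Here $\kappa$ is rational, and $\rho_0$ is a symmetric rational function of finite support on $\mathbb Z^2\setminus\{0\}$.

Let $d_1=k=2tm$, $d_2=2t$ and $L=d_1\mathbb Z\times d_2\mathbb Z$. For a small rational $\epsilon'>0$, set $\rho(d_1z_1,d_2z_2)=\epsilon'\rho_0(z)$, and let $\rho$ vanish off $L$. If $a=b=kN$, each of the $d_1d_2$ cosets of $L$ is a torus $\mathbb Z_N\times\mathbb Z_{mN}$. Lemma 1 now gives the theorem, with $c=1-\lambda/t+\epsilon'\kappa$ and $\epsilon=d_1d_2\epsilon'$. ∎

*Verification of (P1)–(P3).* Let the cost count forbidden pairs of a tile set. Evaluate the functions above on the coset of $L$ through a given plot. Call the plot bad if it is a defect or if $G\ne0$ there.

The counting behind (4) is valid for every block size. Away from defects, $G$ is a nonnegative integer. So for $W$ large, $\sum F$ is at least the number of bad plots. With (2), this gives (P1).

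A tiling of the plane gives $E(N)=O(N)$. A periodic tiling gives $E(N)=0$ for some multiple $N$ of $4$. Theorem 1 and Proposition 1(ii) then give (P2).

If an array has no bad plot, its restriction to $L$ is a code of a tiling. If the array has a nonzero period, a multiple of that period preserves $L$ and translates the indices of the walls. By uniqueness of the labels, the tiling has a nonzero period. This gives (P3). ∎

### 7.3 Proof of Theorem 3

To keep $t$ fixed, we first pass to a fixed alphabet. A *pair system* on an alphabet consists of finitely many conditions $(\omega(v),\omega(v+z))\in\mathcal R_z$, each imposed at all $v\in\mathbb Z^2$.

Say that one problem *simulates* another if three statements hold:

* One has a solution if and only if the other does.
* A doubly periodic solution of the second gives a doubly periodic solution of the first.
* A solution of the first with a nonzero period gives a solution of the second with a nonzero period.

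**Lemma 6.** *From any tile set one can compute a pair system on $16$ symbols that simulates it.*

*Proof.* Attach a chessboard color to each tile, so that permitted pairs consist of distinct tiles. Number the tiles from $1$, give tile $k$ the length $\ell_k=2^k$, and choose $\ell>4\max\ell_k$.

Use two binary arrays $\sigma$ and $\zeta$. The symbol at $v$ records both arrays at $v$ and at $v+(0,1)$. It therefore shows whether $\sigma$ changes there, and whether $\zeta$ rises or falls. Consistency of overlapping symbols is a pair condition, and so is each of the following.

1. We have $\sigma(v+(1,0))=\sigma(v)\ne\sigma(v+(0,\ell))$, and the changes of $\sigma$ in a row are at least $\ell$ apart.
2. The array $\zeta$ falls exactly where $\sigma$ changes.
3. If a rise follows a fall at lag $(0,d)$ with $0<d<\ell$, then $d$ is some $\ell_k$.
4. If two rises have lag $(0,\ell+d)$ or $(1,d)$ with $|d|<\ell/2$, then $d=\ell_{k'}-\ell_k$ for a pair $(k,k')$ permitted in that direction.

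By condition 1, the changes of $\sigma$ cut the plane into aligned $1\times\ell$ cells. By conditions 2 and 3, each cell has exactly one rise, which names a tile. A nonzero difference of powers of two determines its terms. So condition 4 says that the named tiles form a tiling.

Conversely, every tiling gives such arrays. Periods pass in both directions after taking multiples. ∎

**Lemma 7.** *There is an absolute constant $t_0$ with the following property. Given $t\ge t_0$ and a pair system on $16$ symbols, one can compute $\mathcal N$ such that the $\mathcal N$-proper arrays with $t$ treatments simulate the system.*

*Proof.* **Labels.** Each label has a position $\pi(l)\in\mathbb Z_4^2$. The positions $(0,1)$ and $(0,2)$ have one label for each symbol. Every other position has a single label. There are $46$ labels, so $K$ is an absolute constant. Put $t_0=K^2$.

A labeling of $\mathbb Z^2$ is *admissible* if it meets two requirements.

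* Positions satisfy $\pi(l(u+z))-\pi(l(u))\equiv z$.
* If a label has position $(0,1)$, its symbol and the symbol at lag $4z+(0,1)$ form a pair in $\mathcal R_z$. For $z=0$ we also require the two symbols to be equal.

Up to translation, admissible labelings are the solutions of the system, with each symbol stored twice.

Let $R\ge4$ bound the coordinates of all these lags. For $0<\|z\|_\infty\le R$, let $\mathcal P_z$ be the set of label pairs that the two requirements permit at lag $z$. Thus $\mathcal P_{-z}$ is the transpose of $\mathcal P_z$. The second requirement only forbids pairs of distinct labels.

**The set $\mathcal N$.** Since $t\ge K^2$, we can split $\{0,\dots,t-1\}$ into intervals of lengths $K$ and $K+1$. Let $\psi_k(l)$ be obtained by shifting $k$ cyclically by $\alpha(l)$ within its interval. For each $l$, the map $k\mapsto\psi_k(l)$ is a permutation. Put $D_0=\{0\}$ and

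$$D_z=\{\psi_k(l')-\psi_k(l):\ 0\le k<t,\ (l,l')\in\mathcal P_z\}\subset[-K,K].$$

Let $\mathcal N$ consist of all lags $(z_1,j)$ with $|z_1|\le R$ and $|j|\le(R+\tfrac12)t$, except those of the form $(z_1,tz_2+d)$ with $\|z\|_\infty\le R$ and $d\in D_z$. This set is finite and symmetric, and it omits $0$.

Given an admissible labeling, put treatment $k$ on the plots $(i,\ tj+\psi_k(l(i,j)))$. This fills $\mathbb Z^2$ with an $\mathcal N$-proper array. The array is doubly periodic if the labeling is.

**Rounding.** The difference $d=\psi_k(l')-\psi_k(l)$ equals $\alpha(l')-\alpha(l)$ plus one of $0$, $\pm K$, $\pm(K+1)$. Let $\bar d$ be the nearest multiple of $10$, reduced modulo $K$. Then $\bar d\equiv\alpha(l')-\alpha(l)$, and we have two facts.

* If $\bar d=0$, then $l=l'$, and hence $d=0$.
* If three such differences satisfy $d_1+d_2=d_3$, then $\bar d_1+\bar d_2=\bar d_3$. Indeed, each rounding error is at most $1$.

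So Lemma 3 applies to rounded differences.

**Each treatment is almost evenly spaced.** Consider any $\mathcal N$-proper array. A gap between consecutive occurrences of a treatment in a row is either *regular*, of length in $[t-K,t+K]$, or *long*, of length at least $2t-K$.

We claim that $g$ consecutive regular gaps have total length at least $gt-6K$. This is clear for $g\le6$. Otherwise, write the columns of the occurrences as $tj+X(j)$. Properness gives $X(j')-X(j)\in D_{(0,j'-j)}$ for $|j'-j|\le4$.

Apply Lemma 3 to the rounded differences on each set of four consecutive indices. This gives one sign and one labeling along the whole stretch. The positions advance by one at each step, in a fixed direction. So every fourth label has second position coordinate $0$, and these labels are all equal.

Between two consecutive such indices the rounded difference vanishes, and hence so does the true difference. At most three gaps remain at each end. This proves the claim.

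Now take $n$ consecutive plots in a row. Suppose that treatment $k$ occurs $n_k$ times among them, with $g_k$ long gaps. The claim gives

$$n-n_kt+t+6K\ge g_k(t-7K)\ge0.$$

Summed over $k$, the left sides equal $t(t+6K)$, which does not depend on $n$. Hence every treatment occurs in each interval longer than $t(t+6K)$. Also, every row has only finitely many long gaps.

Translate the array horizontally by amounts tending to infinity, and pass to a limit. The limit is $\mathcal N$-proper, retains any period of the original, and has only regular gaps.

**Decoding.** Fix one treatment in this limit. Each occurrence has another in each adjacent row within $(t+K)/2$ columns. By properness, it is then within $K$ columns. Use this to choose a vertical chain of occurrences. Number each row from the chain, so that the occurrences are $(i,\ tj+X(i,j))$.

Every permitted lag in the range of $\mathcal N$ has its column coordinate within $K$ of a multiple of $t$, and $t>4K$. Induction along a row therefore gives $|X(i+1,j)-X(i,j)|\le K$. A second induction, along monotone paths, gives

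$$X(u+z)-X(u)\in D_z\qquad(\|z\|_\infty\le R).$$

Lemma 3, applied on overlapping $3\times3$ squares, gives a global sign $\theta$ and labeling $l$. By additivity, the rounded difference at every such lag is $\theta\{\alpha(l(u+z))-\alpha(l(u))\}$.

A nonzero difference determines its pair of labels. Thus $l$ is admissible if $\theta=1$, and $u\mapsto l(-u)$ is admissible if $\theta=-1$.

Finally, a nonzero period of the array acts on the indices as a nonzero translation and preserves the differences of $X$. By uniqueness, it preserves the labels. ∎

*Proof of Theorem 3.* By Lemmas 6 and 7, every tile set is simulated by the $\mathcal N$-proper arrays for a computable $\mathcal N$. Parts (i) and (ii) follow from Berger's results.

For (iii), let $\rho$ equal a rational $\epsilon'\in(0,1/|\mathcal N|)$ on $2t\mathcal N$, and let it vanish elsewhere. Call a plot bad if it has a like neighbor at a lag in $2t\mathcal N$. Then (2) gives (P1) with $c=1-\lambda/t$. Restriction to $L=2t\mathbb Z^2$ gives (P3).

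If the tile set tiles the plane, wrap an $N\times N$ piece of an $\mathcal N$-proper array on a torus. This creates only $O(N)$ like pairs at lags in $\mathcal N$. If the tile set tiles periodically, it creates none for suitable $N$. Lemma 1 with $a=b=2tN$ and Proposition 1(ii) give (P2). Lemma 2 completes the proof. ∎

## References

Azaïs, J.-M., Bailey, R. A. and Monod, H. (1993). A catalogue of efficient neighbour-designs with border plots. *Biometrics* **49** 1252–1261.

Bailey, R. A. and Druilhet, P. (2004). Optimality of neighbor-balanced designs for total effects. *Ann. Statist.* **32** 1650–1661.

Berger, R. (1966). The undecidability of the domino problem. *Mem. Amer. Math. Soc.* **66**.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B* **36** 192–236.

Burr, S. A. (1984). Some undecidable problems involving the edge-coloring and vertex-coloring of graphs. *Discrete Math.* **50** 171–177.

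De las Cuevas, G. and Cubitt, T. S. (2016). Simple universal models capture all classical spin physics. *Science* **351** 1180–1183.

Gottesman, D. and Irani, S. (2013). The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems. *Theory Comput.* **9** 31–116.

Gurevich, Yu. Sh. and Koryakov, I. O. (1972). Remarks on Berger's paper on the domino problem. *Siberian Math. J.* **13** 319–321.

Hedayat, A. S., Xu, H. and Zheng, W. (2017). Universally optimal designs for the two-dimensional interference model. arXiv:1705.08074.

Jeandel, E. and Rao, M. (2021). An aperiodic set of 11 Wang tiles. *Adv. Comb.* Paper No. 1.

Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models* (J. N. Srivastava, ed.). North-Holland, Amsterdam.

Kiefer, J. and Wynn, H. P. (1981). Optimum balanced block and Latin square designs for correlated observations. *Ann. Statist.* **9** 737–757.

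Kiefer, J. and Wynn, H. P. (1984). Optimum and minimax exact treatment designs for one-dimensional autoregressive error processes. *Ann. Statist.* **12** 431–450.

Kohler, T. and Cubitt, T. (2019). Translationally invariant universal classical Hamiltonians. *J. Stat. Phys.* **176** 228–261.

Kong, X., Zhang, X. and Zheng, W. (2022). Circular designs for total effects under interference models. arXiv:2206.00521.

Kunert, J. and Martin, R. J. (2000). On the determination of optimal designs for an interference model. *Ann. Statist.* **28** 1728–1742.

Kushner, H. B. (1997). Optimal repeated measurements designs: The linear optimality equations. *Ann. Statist.* **25** 2328–2344.

Martin, R. J. (1986). On the design of experiments under spatial correlation. *Biometrika* **73** 247–277.

Radin, C. (1985). Tiling, periodicity, and crystals. *J. Math. Phys.* **26** 1342–1344.

Uddin, N. and Morgan, J. P. (1997). Universally optimal designs with blocksize $p\times2$ and correlated observations. *Ann. Statist.* **25** 1189–1207.

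Wang, Z. and Navascués, M. (2018). Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. *Proc. R. Soc. A* **474** 20170822.

Zheng, W. (2015). Universally optimal designs for two interference models. *Ann. Statist.* **43** 501–518.
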